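\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\oS}{\mathsf S}
\newcommand{\oP}{\mathsf P}
\newcommand{\tc}{t_{\mathrm c}}

\title{Repaying Student Loans under Independent Income Shocks:\\ When Is There a Critical Balance?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When income is known in advance, the cheapest way to repay a student loan with compound interest and taxed forgiveness is determined by a critical horizon and a critical balance. This paper finds out when this structure survives income risk, for a borrower who minimizes expected cost and whose payments lie between two deterministic multiples of income. Maximum payments remain optimal before the same critical horizon, whatever the law of income. If log-income has independent increments, a single time-dependent debt-to-income ratio separates maximum from minimum payments for all loan terms, including time-varying payment bounds and discount rates, if and only if every increment has a log-concave distribution function. For L\'evy log-income, this means that all jumps are upward and have a nonincreasing density, so that geometric Brownian motion qualifies. Without the condition, raising the balance can turn minimum payments back into maximum payments. In discrete time, a critical balance also exists after adding independent transitory shocks whose levels have log-concave distribution functions.
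\end{abstract}

\section{Introduction}

A borrower enrolled in an income-driven plan may always pay more than the plan requires. Whether doing so is wise depends on how the loan will end. If it is eventually repaid, an extra dollar today saves interest. If it is eventually forgiven, that dollar only reduces the tax on the forgiven balance. Which of the two will happen depends on earnings over two decades or more, and a recent graduate knows little about them.

Guasoni, Huang, and Khalili \cite{GHK} and Guasoni and Huang \cite{GH} solve this problem when income is deterministic and interest is compounded. Their answer has two ingredients. Before a \emph{critical horizon}, every borrower should pay as much as possible. Afterwards, borrowers below a \emph{critical balance} should continue to do so, and those above it should pay the minimum. Randomness is deliberately left out of these papers. Yet income-driven plans exist because income is uncertain, and with uncertain income a borrower can no longer choose between repayment and forgiveness once and for all. This paper asks whether the advice to pay small loans quickly and large loans slowly is then still correct.

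The first ingredient needs no assumption on the law of income. The second one does, and for permanent shocks the assumption can be identified exactly. Suppose that log-income has independent increments. We prove that a critical debt-to-income ratio exists for all loan terms if and only if all the increments have \emph{log-concave distribution functions}. Here the terms include the payment bounds and the discount rate, which may vary over time. When the condition holds, the critical ratio is the one at which the cost of the loan exceeds its balance by the largest amount.

The condition concerns the distribution function rather than the density, and it treats good and bad news very differently. It allows lognormal shocks of any size and arbitrarily heavy upper tails. For a L\'evy process, it excludes downward jumps, however rare. It also fails when income has two possible outcomes, as when a career depends on passing an exam. In such an example with ordinary loan parameters, a borrower should pay the maximum on a balance of \$40,000, the minimum on \$80,000, the maximum again on \$180,000, and the minimum on \$250,000.

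Models of household finance usually combine permanent with transitory shocks \cite{Carroll}. In discrete time, we show that a critical balance still exists if, in addition, the \emph{levels} of the transitory shocks have log-concave distribution functions. Each of the two conditions is necessary for the result to hold for all terms, at any date at which the other shock is absent.

Student debt under income risk has been studied numerically in life-cycle models, for example in \cite{BCG}, but we are not aware of an earlier characterization of the cost-minimizing policy. The obstacle is that the cost of a loan is neither convex nor concave in its balance. We use instead the property that the marginal cost is nonincreasing \emph{after truncation at one dollar}, and show that both optimal payments and suitable income shocks preserve it. The general approach of propagating a shape through convolutions is classical \cite{Ibragimov,Karlin}, notably in inventory control \cite{Porteus}, where log-concave distribution functions yield quasi-convex cost rates \cite{Rosling}. Lemma~\ref{lem:shift} below is a variant of known comparison results for the reversed hazard rate order \cite{Athey,Caperaa}, and the restriction on jumps parallels a theorem of Kijima \cite{Kijima} on Markov chains. Our existence proof is a lattice argument in the spirit of \cite{Topkis}.

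Three assumptions delimit the results. First, interest is compounded, as in the main theorem of \cite{GH}. That paper also considers simple interest, which leads to the same problem if minimum payments always cover interest, but is not treated here otherwise. Second, both payment bounds are proportional to one random factor, which should be read as income above subsistence. Third, the results on the critical balance concern shocks that are permanent or last for one period, and do not cover gradual mean reversion.

Section~\ref{sec:main} states the main result and its consequences, and Section~\ref{sec:trans} adds transitory shocks. The corresponding proofs are in Sections~\ref{sec:proofs} and~\ref{sec:proofs2}. Section~\ref{sec:conc} concludes.

\section{Model and Main Result}\label{sec:main}

Let $(\Omega,\F,(\F_t)_{t\ge0},\P)$ satisfy the usual conditions. Income is $Y_t=e^{X_t}$, where $X$ is a real-valued, adapted, c\`adl\`ag process with $X_0=0$. The \emph{terms} of the problem are deterministic and consist of a forgiveness horizon $T>0$, a tax rate $\omega\in(0,1)$, a loan rate $\rho>0$, a continuous discount rate $r:[0,T]\to(0,\rho)$, and integrable functions $0<m<M$ on $[0,T]$. A \emph{strategy} is a progressively measurable process $\alpha$ such that
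\[
m(t)Y_t\le \alpha_t\le M(t)Y_t,\qquad 0\le t\le T.
\]
The balance follows $db_t=(\rho b_t-\alpha_t)\,dt$ from $b_0=x>0$ until $\tau:=\inf\{t:b_t=0\}\wedge T$. A strategy is \emph{optimal} if it minimizes
\begin{equation}\label{J}
J(x,\alpha):=\E\left[\int_0^\tau e^{-\int_0^t r}\,\alpha_t\,dt+e^{-\int_0^\tau r}\,\omega b_\tau\right].
\end{equation}
For $X\equiv0$ and constant $r$, this is the problem of \cite[Section 2]{GH}. Denote the spread by $\beta(t):=\rho-r(t)$, and set
\begin{equation}\label{c}
\Gamma(t):=e^{\int_0^t\beta},\qquad c(t):=\Gamma(t)-\omega\Gamma(T),\qquad \tc:=\inf\{t\ge0:c(t)\ge0\}.
\end{equation}
Thus $c(t)$ is the extra cost of repaying one dollar of the initial loan at time $t$ instead of having it forgiven. Note that $c'>0$ and $c(T)>0$. With constant rates, $\tc=(T+\beta^{-1}\log\omega)^+$ is the critical horizon of \cite{GH}.

\begin{proposition}\label{prop:any}
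For every income process, all terms, and every $x>0$, an optimal strategy exists. Every optimal strategy satisfies $\alpha_t=M(t)Y_t$ for a.e.\ $t<\tc\wedge\tau$, almost surely.
\end{proposition}

With random income, the counterpart of a critical balance is a threshold for the ratio of debt to income.

\begin{definition}
The terms \emph{admit a critical ratio} if there is a function $z^*:[0,T)\to[0,\infty]$ with the following property. For every $x>0$, some optimal strategy satisfies, for a.e.\ $t$, almost surely on $\{t<\tau\}$,
\begin{equation}\label{rule}
\alpha_t=\begin{cases}M(t)Y_t&\text{if } b_t<z^*(t)Y_t,\\ m(t)Y_t&\text{if } b_t>z^*(t)Y_t.\end{cases}
\end{equation}
\end{definition}

We say that $X$ has \emph{independent increments} if $X_t-X_s$ is independent of $\F_s$ for all $s<t$. Increments need not be stationary, and jumps at fixed dates, such as annual income certifications, are allowed. In this case, let $v(t,z)$ be the minimal expected cost, discounted to time $t$, of a loan that has balance $z$ at time $t$ when subsequent income is $(Y_s/Y_t)_{s\ge t}$. A distribution function $F$ is \emph{log-concave} if $\log F:\R\to[-\infty,0]$ is concave. Constants and normal variables have such distribution functions.

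\begin{theorem}\label{th:main}
Let $X$ have independent increments. The following are equivalent:
\begin{itemize}
\item[(i)] All terms admit a critical ratio.
\item[(ii)] For all $0\le s<t$, the distribution function of $X_t-X_s$ is log-concave.
\end{itemize}
If they hold, then for all terms and each $t<T$ there is $z^*(t)\in[0,\infty]$ such that
\[
z\mapsto v(t,z)-z\quad\text{is nondecreasing for }z\le z^*(t)\text{ and strictly decreasing for }z\ge z^*(t),
\]
and \emph{every} optimal strategy obeys \eqref{rule} with this $z^*$. Moreover, $z^*(t)=\infty$ for $t<\tc$ and $z^*(t)<\infty$ for $t>\tc$.
\end{theorem}

Under (ii), then, the borrower only needs to compare the current debt-to-income ratio with one curve, which does not depend on the initial balance. The function $v(t,\cdot)$ that determines the curve is the limit of the one-dimensional recursion \eqref{recursion}. For stationary increments, condition (ii) can be read off the jumps.

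\begin{corollary}\label{cor:levy}
Let $X$ be an $(\F_t)$-L\'evy process with L\'evy measure $\nu$. All terms admit a critical ratio if and only if $\nu((-\infty,0))=0$ and $\nu$ has a nonincreasing density on $(0,\infty)$.
\end{corollary}

The drift and the Brownian volatility play no role in this criterion. In the lognormal case, the rule \eqref{rule} determines the optimal strategy completely.

\begin{corollary}\label{cor:gbm}
Let $X_t=\mu t+\sigma W_t$, where $\sigma>0$ and $W$ is an $(\F_t)$-Brownian motion, and let $M$ be bounded. Then the optimal balance process is unique up to time $\tau$, and a strategy is optimal if and only if it obeys \eqref{rule} with the function $z^*$ of Theorem~\ref{th:main}. If $\tc>0$, then $z^*(t)\to\infty$ as $t\downarrow\tc$.
\end{corollary}

The last statement marks a difference from deterministic income, for which the threshold drops to a finite value immediately after $\tc$. Near the critical horizon, overpaying a loan that will be forgiven costs almost nothing, so even a remote chance of full repayment justifies it.

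The general proof of (i)$\Rightarrow$(ii) uses a time-varying discount rate. In two leading cases, a constant rate suffices.

\begin{proposition}\label{prop:const}
Let $X$ have independent increments, and suppose that either
\begin{itemize}
\item[(a)] $X$ changes only at a deterministic sequence of dates tending to infinity, and condition (ii) of Theorem~\ref{th:main} fails; or
\item[(b)] $X$ is a L\'evy process with $\nu((-\infty,0))>0$.
\end{itemize}
Then, for every tax rate, some terms with constant $r$ admit no critical ratio.
\end{proposition}

The payment bounds in these constructions are concentrated near two dates, but the phenomenon also arises with ordinary bounds.

\begin{example}
Let $T=25$, $\omega=40\%$, $\rho=5\%$, and $r=3\%$, so that $\tc=0$ and $c(0)\approx0.341$. Payments lie between 10\% and 30\% of income above subsistence. Shortly after time $0$, the borrower learns that this income equals $y_i$, an event of probability $p_i$. From then on it grows at 5\% per year. All figures refer to the limit in which the delay vanishes.

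By \cite[Theorem 2.1]{GH}, in scenario $i$ the loan is repaid at time $x/(0.3y_i)$ if this time is less than $t^*\approx11.45$, where $3\int_0^{t^*}c=\int_0^{25}c$. Otherwise it is forgiven. By Lemma~\ref{lem:foc} below, the initial payments are maximal if
\[
q(x):=\sum_i p_i\,c\Big(\frac{x}{0.3y_i}\Big)1_{\{x<0.3t^*y_i\}}-c(0)
\]
is positive, and minimal if it is negative. If income is \$15,000 with probability $0.3$ and \$60,000 with probability $0.7$, the result is:
\begin{center}
\begin{tabular}{l|cccc}
Balance (thousands)&below 51.5&51.5 to 122.6&122.6 to 206.1&above 206.1\\ \hline
Initial payments&maximum&minimum&maximum&minimum
\end{tabular}
\end{center}
In both middle ranges, a prepaid dollar loses 34 cents if income is low. If income is high, it gains 9 cents on a loan of \$80,000, but 22 cents on a loan of \$180,000, which takes longer to repay.

There can be any number of reversals. Take $y_i\propto9^i$ and $p_i\propto3^i$ for $i=1,\dots,n$, and note that $c$ is convex with $c(t^*)-c(0)\approx0.257$. Just below $0.3t^*y_i$ we have $q\ge p_i(0.25-0.35/2)>0$, and just above it $q\le p_i(0.26/2-0.34)<0$.
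\end{example}

\section{Transitory Shocks}\label{sec:trans}

A bonus or a spell of part-time work changes today's payment bounds without changing future ones. To include such shocks, let payments take place at the dates $n=0,1,\dots,T$, where $T$ is an integer, and let
\[
Y_n=\Pi_n\theta_n,\qquad \Pi_n=\Pi_{n-1}\psi_n,\qquad \Pi_0=\theta_0=1.
\]
The permanent shocks $\psi_n>0$ and the transitory shocks $\theta_n\ge0$, $n\ge1$, are all independent and have finite, positive means. At date $n$ the borrower owes $b_n$, observes both shocks, chooses $\alpha_n\in[m_nY_n,M_nY_n]$, and pays $\alpha_n\wedge b_n$. Here $0<m_n<M_n$ are constants. The remainder accrues interest at the rate $\rho$, and what is left after the payment at $T$ is forgiven and taxed. Discounting and the function $c$ are as before. A feedback rule is called optimal if it minimizes the expected cost from every date and state.

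\begin{theorem}\label{th:trans}
\begin{itemize}
\item[(i)] Suppose that $\log\psi_n$ and $\theta_n$ have log-concave distribution functions for all $n$. Then, for all terms, there are functions $z_n^*:[0,\infty)\to[0,\infty]$ such that the rule
\begin{equation}\label{rule2}
\alpha_n=M_nY_n\ \text{ if } b_n\le \Pi_n z_n^*(\theta_n),\qquad \alpha_n=m_nY_n\ \text{ otherwise}
\end{equation}
is optimal. If $c(n)\le0$, then $z_n^*\equiv\infty$. If $c(n)>0$, then $z_n^*$ is finite and
\begin{equation}\label{slope}
m_nh\le z_n^*(y+h)-z_n^*(y)\le M_nh,\qquad y,h\ge0.
\end{equation}
\item[(ii)] Suppose that, for some $n\ge1$, one of the two variables $\log\psi_n$, $\theta_n$ is constant and the distribution function of the other is not log-concave. Then there are terms with $T=n+1$ for which no rule of the form \eqref{rule2} is optimal.
\end{itemize}
\end{theorem}

By \eqref{slope}, a windfall raises the critical balance by an amount between the extra payment that it requires and the extra payment that it permits. Part (i) covers lognormal permanent and transitory shocks. It also covers $\theta_n=(\tilde\theta_n-\ell)^+$ with $\tilde\theta_n$ lognormal, which describes a subsistence level proportional to permanent income, below which nothing is paid. By contrast, mixing a lognormal law with an atom at zero, a common model of unemployment, violates the condition.

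\section{Proofs for Section~\ref{sec:main}}\label{sec:proofs}

We first establish existence and a first-order condition for arbitrary income. We then identify a class of cost functions that is preserved by payments and by shocks, and pass to continuous time to prove that (ii) implies (i). The converse and the corollaries come last.

\begin{remark}\label{rem:deflate}
In all proofs, amounts at time $t$ are multiplied by $e^{-\rho t}$. We write $a_t:=e^{-\rho t}\alpha_t$, and keep the symbols $m$, $M$, $z^*$ for the deflated functions. Set
\[
A_t:=\int_0^ta_s\,ds,\qquad B_t:=(x-A_t)^+,\qquad Z_t:=B_t/Y_t,\qquad C:=\max_{[0,T]}|c|.
\]
Then $B_t=e^{-\rho t}b_t$ for $t\le\tau$, and $J(x,\alpha)=\omega\Gamma(T)x+\E[K_0(x,a)]$, where
\begin{align}
K_t(z,a)&:=\int_t^Tc(s)a_s1_{\{A_s-A_t<z\}}\,ds\notag\\
&\phantom{:}=c(t)z-c(T)(z-A_T+A_t)^++\int_t^Tc'(s)(z-A_s+A_t)^+ds\label{parts}
\end{align}
by integration by parts. Formula \eqref{parts} also gives the cost of lump-sum payments in $(t,T]$, with $A$ a step function. A change of variable yields
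\begin{equation}\label{marg}
K_t(z,a)=\int_0^z\ell(\zeta)\,d\zeta,\qquad
\ell(\zeta):=\begin{cases}c(s)&\text{if }\zeta=A_s-A_t\text{ with }s\in[t,T),\\0&\text{if }\zeta\ge A_T-A_t.\end{cases}
\end{equation}
In particular, $K_t(\cdot,a)$ is $C$-Lipschitz, and $K_t(yz,ya)=yK_t(z,a)$ for $y>0$.
\end{remark}

\subsection{Arbitrary Income}

For a given strategy, the cost of the last dollar borrowed and the expected gain from prepaying it are
\[
\Lambda:=c(\tau)1_{\{\tau<T\}},\qquad q_t:=\E[\Lambda\,|\,\F_t]-c(t),
\]
where we take a c\`adl\`ag version of the martingale.

\begin{lemma}\label{lem:foc}
Let $a$ be optimal. For a.e.\ $t$, almost surely on $\{t<\tau\}$, we have $a_t=M(t)Y_t$ if $q_t>0$ and $a_t=m(t)Y_t$ if $q_t<0$.
\end{lemma}

\begin{proof}
Let
\[
d_t:=\big(1\wedge(M(t)Y_t-a_t)\big)1_{\{q_t>0\}}-\big(1\wedge(a_t-m(t)Y_t)\big)1_{\{q_t<0\}},\qquad D_t:=\int_0^td_s\,ds.
\]
Then $a+\varepsilon d$ is a strategy for $\varepsilon\in(0,1)$. As $A$ is strictly increasing, $\{\tau=T\}=\{A_T\le x\}$, and hence
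$(x-A_T-\varepsilon D_T)^+\ge B_T-\varepsilon D_T1_{\{\tau=T\}}$.
Use this bound in \eqref{parts}, divide the change in cost by $\varepsilon$, and let $\varepsilon\downarrow0$. Optimality and bounded convergence give
\[
0\le\E\Big[c(T)D_T1_{\{\tau=T\}}-\int_0^\tau c'(t)D_t\,dt\Big]
=\E\int_0^\tau(c(t)-\Lambda)d_t\,dt=-\E\int_0^\tau q_td_t\,dt.
\]
Since $q_td_t\ge0$, this product vanishes a.e.\ before $\tau$, which is the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:any}]
An adapted process $B$ with $B_0=x$ is the deflated balance of a strategy if and only if
\begin{equation}\label{lattice}
\Big(B_s-\int_s^tMY\Big)^+\le B_t\le\Big(B_s-\int_s^tmY\Big)^+\qquad\text{for all }s\le t.
\end{equation}
Indeed, \eqref{lattice} makes $B$ nonincreasing and absolutely continuous, with $mY\le-B'\le MY$ a.e.\ on $\{B>0\}$. A strategy is obtained by projecting $\limsup_jj(B_{(t-1/j)^+}-B_t)$ onto $[m(t)Y_t,M(t)Y_t]$.

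Condition \eqref{lattice} is preserved by pointwise minima, maxima, and limits. Let $e(B)\ge0$ be the excess of the expected cost of $B$ over the infimum. By \eqref{parts}, the cost is affine in $B$, so
\[
e(B\wedge\tilde B)\le e(B\wedge\tilde B)+e(B\vee\tilde B)=e(B)+e(\tilde B).
\]
Choose $B^n$ with $e(B^n)\le2^{-n}$. Bounded convergence gives $e(\inf_{j\ge n}B^j)\le2^{1-n}$, and then $e(\liminf_nB^n)=0$. This proves existence.

If $t<\tc$, then $c(t)<0$, so $\Lambda>c(t)$ on $\{t<\tau\}$. Hence $q_t>0$ on this event, and Lemma~\ref{lem:foc} applies.
\end{proof}

\subsection{An Invariant Class}

Write $y^-:=\max(-y,0)$. For $k\in\R$, let $\U_k$ be the set of Lipschitz functions $u:[0,\infty)\to\R$ with $u(0)=0$ for which $u'\wedge k$ is nonincreasing on $(0,\infty)$, for some bounded Borel version of $u'$. Equivalently, $(u'-k)^-$ is nondecreasing. Clearly
\begin{equation}\label{nested}
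\U_k\subset\U_{k'}\qquad\text{for }k'\le k.
\end{equation}

\begin{remark}\label{rem:closed}
A Lipschitz function with $u(0)=0$ belongs to $\U_k$ if and only if $u(z)-k'z$ is quasi-concave for every rational $k'<k$. Indeed, quasi-concavity means that $u'\ge k'$ a.e.\ to the left of some point of $[0,\infty]$ and $u'\le k'$ a.e.\ to its right. This holds for all such $k'$ exactly when $u'\wedge k$ is nonincreasing outside a null set. Consequently, a Lipschitz pointwise limit of functions in $\U_k$ belongs to $\U_k$.
\end{remark}

\begin{lemma}\label{lem:shift}
Let $U$ have a log-concave distribution function $F$. Let $\gamma:\R\to\R$ be bounded and Borel, with $\gamma^-$ nonincreasing. If $\E\gamma(U)<0$, then $\E\gamma(U-h)\le\E\gamma(U)$ for all $h>0$.
\end{lemma}

\begin{proof}
If $L:=\{\gamma<0\}$ is all of $\R$, then $\gamma$ is nondecreasing and the claim is clear. Otherwise, $L$ is a lower half-line with $\P(U\in L)>0$. Let $y_0$ be its endpoint, and set $\kappa:=F(y_0+h)/F(y_0)\ge1$.

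By log-concavity, $F(y+h)/F(y)$ is nonincreasing on $\{F>0\}$. The only possible atom of $U$ is the left end of its support, which then lies in $L$. To the right of that end, $U$ has the density $RF$, where $R:=(\log F)'$ is nonincreasing. For a.e.\ $y>y_0$ we obtain $R(y+h)F(y+h)\le\kappa R(y)F(y)$, whence
\[
\E\gamma^+(U-h)\le\kappa\,\E\gamma^+(U).
\]
Next, let $L'\subset L$ be a lower half-line with endpoint $y$ and $\P(U\in L')>0$. Then
\[
\P(U-h\in L')=F(y+h)\ge\kappa F(y)\ge\kappa\,\P(U\in L').
\]
Integrating over the sets $L'=\{\gamma^->\lambda\}$, $\lambda>0$, gives $\E\gamma^-(U-h)\ge\kappa\,\E\gamma^-(U)$. Therefore $\E\gamma(U-h)\le\kappa\,\E\gamma(U)\le\E\gamma(U)$.
\end{proof}

A permanent shock $\psi>0$, and an optimal payment between constants $0\le m\le M$ at unit cost $k$, act on cost functions through
\[
\oS_\psi u(z):=\E[\psi\,u(z/\psi)],\qquad
\oP_{k,m,M}u(z):=\min_{p\in[m,M]}\big\{k(p\wedge z)+u((z-p)^+)\big\}.
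\]

\begin{lemma}\label{lem:inv}
Let $u\in\U_k$.
\begin{itemize}
\item[(i)] If $\log\psi$ has a log-concave distribution function, then $\oS_\psi u\in\U_k$.
\item[(ii)] If $0<m<M$, then $\oP_{k,m,M}u\in\U_k$. There is $\hat z\in(0,\infty]$ such that the minimum is attained at $p=M$ for $z\le\hat z$ and at $p=m$ for $z>\hat z$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\varphi:=u'-k$ on $(0,\infty)$ and $\varphi:=0$ on $(-\infty,0]$, so that $\varphi^-$ is nondecreasing on $\R$.

(i) By Fubini's theorem, $\E\varphi(z/\psi)$ is a version of $(\oS_\psi u)'(z)-k$. Apply Lemma~\ref{lem:shift} with $U=\log\psi$ and $\gamma(y)=\varphi(ze^{-y})$. It shows that if this version is negative at $z$, then it is no larger at $ze^h$. Thus its negative part is nondecreasing.

(ii) Let $g(z):=\int_0^z\varphi$ for $z\in\R$, and $z_0:=\sup\{z:\varphi^-(z)=0\}\in[0,\infty]$. If $z_0$ is finite, we may take $\varphi(z_0)=0$. Then $g$ is nondecreasing up to $z_0$ and strictly decreasing afterwards, and
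\[
\oP_{k,m,M}u(z)-kz=\min_{p\in[m,M]}g(z-p)=g(z-M)\wedge g(z-m).
\]
If $z_0=\infty$, the right side is the nondecreasing function $g(z-M)$, and we take $\hat z=\infty$. Otherwise, consider $\Delta(z):=g(z-m)-g(z-M)$. It is nonnegative for $z\le z_0+m$, strictly decreasing on $[z_0+m,z_0+M]$, and negative for $z\ge z_0+M$. Hence there is $\hat z$ with
\begin{equation}\label{zhat}
\hat z-M\le z_0\le\hat z-m,\qquad \Delta(\hat z)=0,\qquad\{\Delta<0\}=(\hat z,\infty).
\end{equation}
A version of $(\oP_{k,m,M}u)'(z)-k$ is then
\begin{equation}\label{newder}
\varphi(z-M)1_{\{z\le\hat z\}}+\varphi(z-m)1_{\{z>\hat z\}}.
\end{equation}
Its negative part is $\varphi^-(z-m)1_{\{z>\hat z\}}$, which is nondecreasing.
\end{proof}

\subsection{Sufficiency}

In this subsection, $X$ has independent increments and satisfies condition (ii) of Theorem~\ref{th:main}. For $t<T$, define
\[
u(t,z):=\inf_a\E[K_t(z,a/Y_t)],\qquad g(t,z):=u(t,z)-c(t)z.
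\]
Undoing the deflation gives $g(t,z)=e^{-\int_0^tr}\big(v(t,e^{\rho t}z)-e^{\rho t}z\big)$.

\begin{lemma}\label{lem:dpp}
For every $t<T$, we have $u(t,\cdot)\in\U_{c(t)}$. For every strategy $a$ and every $\F_t$-measurable $Z\ge0$,
\begin{equation}\label{dpp}
\E[K_t(Z,a/Y_t)\,|\,\F_t]\ge u(t,Z)\qquad\text{a.s.}
\end{equation}
Equality holds if $a$ is optimal and $Z=Z_t$.
\end{lemma}

\begin{proof}
Measure all amounts in units of $Y_t$, and write $\tilde Y:=Y/Y_t$. Let $t=t_0<\dots<t_n=T$ be equally spaced, and set
\[
m_i:=\int_{t_{i-1}}^{t_i}m,\qquad M_i:=\int_{t_{i-1}}^{t_i}M,\qquad \psi_i:=Y_{t_i}/Y_{t_{i-1}}.
\]
Consider the discrete problem in which an $\F_{t_i}$-measurable amount in $[m_i\tilde Y_{t_i},M_i\tilde Y_{t_i}]$, capped by the balance, is paid at each $t_i$, $i\ge1$, at unit cost $c(t_i)$. By homogeneity, independence, and backward induction, its minimal cost given $\F_t$, from the balance $Z$, is $u^n(Z)$, where
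\begin{equation}\label{recursion}
u^n:=\oS_{\psi_1}\oP_{c(t_1),m_1,M_1}\cdots\oS_{\psi_n}\oP_{c(t_n),m_n,M_n}0.
\end{equation}
Since $c$ is increasing and $0\in\U_{c(T)}$, Lemma~\ref{lem:inv} and \eqref{nested} show that $u^n\in\U_{c(t)}$, and that the minimum is attained by threshold rules.

To compare the two problems, describe each payment by the weight $\pi\in[0,1]$ that expresses it as a convex combination of its lower and upper bounds. The total payment of a continuous strategy on $(t_{i-1},t_i]$ has an $\F_{t_i}$-measurable weight, which can be used in the discrete problem at $t_i$. Conversely, the weight of a discrete strategy at $t_i$ can be used continuously on $(t_i,t_{i+1}]$, with weight $0$ on the first interval. In both directions, the cumulative payments differ at all times by at most
\[
\delta_n:=\sum_{f\in\{m,M\}}\Big(\sum_{i=1}^n|f_i\tilde Y_{t_i}-I_i^f|+\sum_{i=1}^{n-1}|I_{i+1}^f-I_i^f|+3\max_iI_i^f\Big),
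\qquad I_i^f:=\int_{t_{i-1}}^{t_i}f\tilde Y.
\]
Almost surely $\delta_n\to0$. For the first term, this follows from the right-continuity and boundedness of the paths of $\tilde Y$. For the other two, it follows from the continuity of translations in $L^1$ and the integrability of $f\tilde Y$.

By \eqref{parts}, the corresponding costs differ by at most $3C(\delta_n\wedge Z)$. For constant $Z$, this shows that $u^n\to u(t,\cdot)$ pointwise, so $u(t,\cdot)\in\U_{c(t)}$ by Remark~\ref{rem:closed}. For general $Z$, conditional dominated convergence yields \eqref{dpp}, as well as strategies $a^n$ with $\E[K_t(Z,a^n/Y_t)|\F_t]\to u(t,Z)$ a.s.

Finally, let $a$ be optimal and $Z=Z_t$. Switching from $a$ to $a^n$ at time $t$ cannot reduce the cost. As $|Y_tK_t(Z_t,\cdot)|\le Cx$, it follows that $\E[Y_tK_t(Z_t,a/Y_t)]\le\E[Y_tu(t,Z_t)]$. Hence \eqref{dpp} is an equality.
\end{proof}

Let $z^*(t):=\sup\{z\ge0:g(t,\cdot)\text{ is nondecreasing on }[0,z]\}$. By Lemma~\ref{lem:dpp}, the derivative of $g(t,\cdot)$ is nonnegative below $z^*(t)$, and negative and nonincreasing above it. The next lemma will rule out indifference below the threshold.

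\begin{lemma}\label{lem:good}
Almost every $t\in(0,T)$ has the following properties:
\begin{itemize}
\item[(i)] $\limsup_{h\downarrow0}z^*(t+h)\ge z^*(t)$;
\item[(ii)] for every $\delta>0$, $\P(X_{t+h}-X_t\le-\delta)=O(h^2)$ as $h\downarrow0$.
\end{itemize}
\end{lemma}

\begin{proof}
If (i) fails at $t$, there are rationals $p$ and $t'>t$ such that $z^*(s)<p<z^*(t)$ for all $s\in(t,t')$. The pair $(p,t')$ determines $t$, so there are only countably many exceptions.

For (ii), fix a rational $\delta>0$. Given a partition of $[0,t]$, let $N$ count the increments of $X$ that exceed $\delta$ in absolute value. Let $\Phi(t)$ be the supremum of $\E N$ over partitions. Since paths are c\`adl\`ag, all these counts are bounded by one a.s.\ finite variable $N^*$. Since $N$ is a sum of independent indicators, Chebyshev's inequality gives $\P(N^*>\E N/2)\ge1/2$ whenever $\E N\ge8$. Hence $\Phi(T)<\infty$.

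The function $\Phi$ is nondecreasing, and $\P(|X_{t+h}-X_t|>\delta)\le\Phi(t+h)-\Phi(t)$. The right side is $O(h)$ wherever $\Phi$ is differentiable, hence for a.e.\ $t$. At such $t$, the log-concave distribution function $F_h$ of $X_{t+h}-X_t$ satisfies
\begin{equation}\label{square}
F_h(-5\delta)\le F_h(-2\delta)^2/F_h(\delta)=O(h^2).
\end{equation}
Letting $\delta$ range over the positive rationals proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}, except (i)$\Rightarrow$(ii)]
The shape of $v(t,z)-z$ has just been established. If $t<\tc$, then $\ell\ge c(t)$ in \eqref{marg}, so $g(t,\cdot)$ is nondecreasing and $z^*(t)=\infty$. If $t>\tc$, then $c(t)>0$, while
\[
|u(t,z)|\le C\,\E\Big[z\wedge\int_t^TM(s)\frac{Y_s}{Y_t}\,ds\Big]=o(z)\qquad\text{as }z\to\infty.
\]
Hence $z^*(t)<\infty$.

An optimal strategy exists by Proposition~\ref{prop:any}. Let $a$ be any such strategy, and fix $t<T$. On $\{t<\tau\}=\{Z_t>0\}$, formula \eqref{marg} shows that $K_t(\cdot,a/Y_t)$ has right derivative $\Lambda$ at $Z_t$, and left derivative $c(\tau)1_{\{A_T\ge x\}}\ge\Lambda$. Apply \eqref{dpp} at $(Z_t\pm1/j)^+$, and with equality at $Z_t$. By bounded convergence, almost surely on this event,
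\[
\limsup_{j\to\infty}j\big[g(t,Z_t+1/j)-g(t,Z_t)\big]\le q_t\le\liminf_{j\to\infty}j\big[g(t,Z_t)-g(t,Z_t-1/j)\big].
\]
Therefore, for every $t<T$, almost surely,
\begin{equation}\label{signs}
q_t\ge0\ \text{ on }\{0<Z_t<z^*(t)\},\qquad q_t<0\ \text{ on }\{Z_t>z^*(t)\}.
\end{equation}
In view of Lemma~\ref{lem:foc}, it remains to show that the first inequality is a.s.\ strict whenever $t$ is as in Lemma~\ref{lem:good}.

Suppose not. Then there are $\delta>0$ and $\bar z<z^*(t)$ for which the event
\[
H:=\{q_t=0,\ 0<Z_t\le e^{-\delta}\bar z\}\in\F_t
\]
has positive probability. Let $h\downarrow0$ along a sequence with $z^*(t+h)>\bar z$, and put $\epsilon_h:=c(t+h)-c(t)$. On $H$ there are three possibilities:
\begin{itemize}
\item If $\tau\le t+h$, then $q_{t+h}=c(\tau)-c(t+h)\ge-\epsilon_h$.
\item If $\tau>t+h$ and $X_{t+h}-X_t>-\delta$, then $0<Z_{t+h}\le\bar z$, and $q_{t+h}\ge0$ by \eqref{signs}.
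\item The remaining event has probability $O(h^2)$, and on it $q_{t+h}\ge-2C$.
\end{itemize}
As $q+c$ is a martingale,
\[
-\epsilon_h\P(H)=\E[q_{t+h}1_H]\ge-\epsilon_h\P(t<\tau\le t+h)-O(h^2).
\]
Dividing by $h$ and passing to the limit gives $c'(t)\P(H)\le0$, a contradiction.
\end{proof}

\subsection{Necessity}

The counterexamples leave the borrower almost no freedom, and concentrate payments near two dates. Fix $0\le s<t<T$ and $\varepsilon>0$. Let $F$ and $G$ be the distribution functions of $Y_t/Y_s$ and $(Y_t+\varepsilon Y_{T-})/Y_s$, and set
\begin{equation}\label{Q}
Q(z):=c(t)-c(s)+(c(T)-c(t))F(z)-c(T)G(z).
\end{equation}

\begin{lemma}\label{lem:counter}
Let $X$ have independent increments. If $Q(z_1)<0<Q(z_2)$ for some $0<z_1<z_2$, then there are bounds $m<M$ for which the terms admit no critical ratio.
\end{lemma}

\begin{proof}
By right-continuity, there are open intervals $I_1,I_2\subset(0,\infty)$ with $\sup I_1<\inf I_2$, such that $Q<0$ on $I_1$ and $Q>0$ on $I_2$. Take $y>0$ in the support of $Y_s$. Choose $x_i\in yI_i$ that are not atoms of $Y_t$ or of $Y_t+\varepsilon Y_{T-}$. Then $\P(x_i/Y_s\in I_i)>0$. By independence, the variables
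\[
\Lambda^0_i:=c(t)1_{\{x_i<Y_t\}}+c(T)1_{\{Y_t\le x_i<Y_t+\varepsilon Y_{T-}\}}
\]
satisfy $\E[\Lambda_i^0|\F_s]-c(s)=Q(x_i/Y_s)$. For a sequence $\eta\downarrow0$, consider the bounds
\[
m_\eta:=\eta+\eta^{-1}1_{[t,t+\eta]}+\varepsilon\eta^{-1}1_{[T-\eta,T]},\qquad M_\eta:=(1+\eta)m_\eta.
\]
Whatever strategies are chosen, cumulative payments converge a.s.\ to $0$ on $[0,t]$, to $Y_t$ on $(t,T)$, and to $Y_t+\varepsilon Y_{T-}$ at $T$. Hence, for the initial balance $x_i$, we have $\Lambda\to\Lambda_i^0$ a.s.\ and in $L^1$.

Suppose that each of these terms admits a critical ratio $z_\eta^*$, and take optimal strategies for $x_1$ and $x_2$ that obey it. Choose $s_\eta\in(s,s+\eta)$ at which both strategies satisfy \eqref{rule} and the conclusion of Lemma~\ref{lem:foc} almost surely. By the right-continuity of $Y$ and of the filtration, for the balance $x_i$,
\[
(Z_{s_\eta},q_{s_\eta})\to\big(x_i/Y_s,\,Q(x_i/Y_s)\big)\qquad\text{in probability.}
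\]
Thus, for small $\eta$, the first strategy pays the minimum at a ratio in $I_1$ with positive probability, which forces $z_\eta^*(s_\eta)\le\sup I_1$. The second pays the maximum at a ratio in $I_2$ with positive probability, which forces $z_\eta^*(s_\eta)\ge\inf I_2$. This is impossible.
\end{proof}

\begin{remark}\label{rem:c}
Given $\omega$, every positive $C^1$ function $\tilde c$ on $[0,T]$ with $\tilde c'>0$ is a positive multiple of the function $c$ of some terms. Indeed, take $\Gamma$ proportional to $\tilde c+\omega\tilde c(T)/(1-\omega)$, and $\rho>\max\Gamma'/\Gamma$. Now suppose that
\begin{equation}\label{viol}
F(z_1)>0\quad\text{and}\quad\frac{G(z_1)}{F(z_1)}>\frac{G(z_2)}{F(z_2)}\qquad\text{for some }0<z_1<z_2.
\end{equation}
Choose $k\in(0,1)$ with $1-k$ strictly between the two ratios. Choose rates for which $c(t)=kc(T)$ and $c(s)=(k-\delta)c(T)$, with $\delta>0$ small. Then $Q/c(T)=\delta+(1-k)F-G$, so $Q(z_1)<0<Q(z_2)$.
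\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:main}, (i)$\Rightarrow$(ii)]
Suppose that the distribution function $F_0$ of $X_t-X_s$ is not log-concave. Then there are $h>0$ and $y_1<y_2$ with $F_0(y_1)>0$ and
\[
F_0(y_1-h)/F_0(y_1)>F_0(y_2-h)/F_0(y_2).
\]
Otherwise $F_0(y-h)F_0(y+h)\le F_0(y)^2$ for all $y$ and $h$, which for a distribution function implies log-concavity. By right-continuity, we may assume that $y_1-h$ and $y_2-h$ are continuity points of $F_0$. Set $z_i:=e^{y_i}$ and $\varepsilon:=e^h-1$. As $T\downarrow t$, we have $Y_{T-}\to Y_t$, so $G(z_i)\to F_0(y_i-h)$. Thus \eqref{viol} holds for some $T>t$. Remark~\ref{rem:c} and Lemma~\ref{lem:counter} provide terms with no critical ratio.
\end{proof}

\subsection{L\'evy Income and Constant Rates}

We use two classical facts. First, if two independent variables have log-concave distribution functions, so does their sum. After a change of sign, this is the closure of increasing hazard rates under convolution \cite{BMP}. Second, for a L\'evy process,
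\begin{equation}\label{small}
\lim_{h\downarrow0}h^{-1}\P(X_h\in I)=\nu(I)
\end{equation}
for every half-line $I$ that is bounded away from $0$ and whose endpoint is not an atom of $\nu$ \cite[Corollary 8.9]{Sato}.

\begin{proof}[Proof of Corollary~\ref{cor:levy}]
Suppose that the distribution function $F_h$ of $X_h$ is log-concave for all $h>0$. By \eqref{small}, estimate \eqref{square} holds for every $\delta>0$, so $\nu((-\infty,0))=0$. Also, the convex functions $-h^{-1}\log F_h(y)$ converge to $\nu((y,\infty))$ for all but countably many $y>0$. This right-continuous tail is therefore convex, which means that $\nu$ has a nonincreasing density.

Conversely, let $\nu$ have a nonincreasing density $f$ on $(0,\infty)$ and no other mass. Let $\nu_j$ be the finite measure with density $f\wedge j$. For large $n$, the law
\[
\Big(1-\frac hn\nu_j(\R)\Big)\delta_0+\frac hn\nu_j
\]
has a distribution function that vanishes on $(-\infty,0)$ and is concave on $[0,\infty)$, hence log-concave. Its $n$-fold convolution converges to the compound Poisson law with L\'evy measure $h\nu_j$. By the L\'evy--Khintchine formula, the law of $X_h$ is the limit of these laws as $j\to\infty$, after convolution with suitable, possibly degenerate, normal laws. Log-concavity of distribution functions passes to weak limits, first at continuity points and then everywhere by right-continuity. Thus $F_h$ is log-concave, and Theorem~\ref{th:main} completes the proof.
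\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gbm}]
Here the functions \eqref{recursion} are jointly continuous in $(t,z)$. Hence $g$ is Borel, and so is $z^*$, because monotonicity can be tested at rational points. For any strategy, $\zeta_t:=\log Z_t$ satisfies
\[
d\zeta_t=-\big(\mu+e^{-\zeta_t}a_t/Y_t\big)dt-\sigma\,dW_t,\qquad t<\tau.
\]
The drift is bounded until $\zeta$ falls below any given level. By localization and Girsanov's theorem, $\P(t<\tau,\,Z_t=z^*(t))=0$ for every $t>0$. Thus, under \eqref{rule}, the drift equals a.e.\ a fixed, locally bounded Borel function of $(t,\zeta_t)$. An equation with bounded Borel drift and constant nonzero diffusion coefficient has a pathwise unique strong solution \cite{Zvonkin}. By localization, all strategies that obey \eqref{rule} have the same balance process. Optimal strategies exist and obey \eqref{rule}, which proves the first claim.

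Let $\tc>0$, so that $c(\tc)=0$. Fix $z>0$ and $t_1\in(\tc,T)$. For $t\in[\tc,t_1)$, set
\[
H_t:=\Big\{\int_t^{t_1}MY<zY_t,\ \int_t^TmY>(z+1)Y_t\Big\}.
\]
By \eqref{marg}, $g(t,z+1)-g(t,z)\ge c(t_1)\P(H_t)-c(t)$. Fatou's lemma and the full support of Wiener measure give $\liminf_{t\downarrow\tc}\P(H_t)\ge\P(H_{\tc})>0$. Hence $g(t,z+1)>g(t,z)$, and so $z^*(t)\ge z$, for all $t$ close enough to $\tc$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:const}]
(a) By closure under convolution, the jump of $X$ at some date $t>0$ has a distribution function that is not log-concave. Take $s<t<T$ with no other date in $[s,T]$. Then $F$ and $G$ do not depend on $s$ and $T$, and \eqref{viol} holds as in the proof of (i)$\Rightarrow$(ii). For a constant spread,
\[
\frac{c(t)}{c(T)}=\frac{e^{-\beta(T-t)}-\omega}{1-\omega}
\]
takes every value $k\in(0,1)$ as $\beta$ varies. The number $\delta$ in Remark~\ref{rem:c} is small when $s$ is close to $t$, so Lemma~\ref{lem:counter} applies.

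(b) Take $s=0$, $t=h$, and $T=1$. Choose $L>0$ with $\P(Y_{1-}/Y_h\le L)\ge1/2$ for all small $h$. Then choose $z_1\in(0,1)$ and $\varepsilon>0$ such that $\nu$ charges $(-\infty,\log\frac{z_1}{1+\varepsilon L})$. By \eqref{small} and independence, there are $k_1,k_2>0$ with $G(z_1)\ge k_1h$ and $F(z_1)\le k_2h$ for small $h$. For a constant spread $\beta$, it follows that
\[
Q(z_1)\le he^\beta\big[\beta(1+k_2)-(1-\omega)k_1\big].
\]
Fix $\beta>0$ so small that the bracket is negative. For $z_2>1$,
\[
\liminf_{h\downarrow0}Q(z_2)\ge e^\beta-1-c(1)\P(1+\varepsilon Y_1\le z_2),
\]
which is positive if $z_2$ is close to $1$. Lemma~\ref{lem:counter} therefore applies for small $h$.
\end{proof}

\section{Proofs for Section~\ref{sec:trans}}\label{sec:proofs2}

Deflate as in Remark~\ref{rem:deflate}, so that a payment at date $n$ has unit cost $c(n)$. Let $u_n(z)$ be the minimal expected cost from date $n$ on, before the shocks of that date are seen, with cost and balance measured in units of $\Pi_{n-1}$. Backward induction gives $u_{T+1}=0$ and
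\begin{equation}\label{bellman}
u_n=\oS_{\psi_n}\Big(\E\big[\oP_{c(n),\,\theta_nm_n,\,\theta_nM_n}u_{n+1}\big]\Big),
\end{equation}
and a rule is optimal exactly when it always attains the minimum in $\oP$.

The new difficulty is that the payment is chosen after $\theta_n$ is observed, so the inner expectation is not a convolution. The proof compares a larger balance with a smaller shock.

\begin{lemma}\label{lem:trans}
Let $u\in\U_k$ and $0<m<M$, and let $\theta\ge0$ have a log-concave distribution function. Then $\E[\oP_{k,\theta m,\theta M}u]\in\U_k$.
\end{lemma}

\begin{proof}
Let $\varphi$, $g$, and $z_0$ be as in the proof of Lemma~\ref{lem:inv}. If $z_0=\infty$, the function in question is $kz+\E g(z-\theta M)$ with $g$ nondecreasing, and the claim is clear.

Let $z_0<\infty$. For $y>0$, let $\hat z(y)$ be the threshold \eqref{zhat} for the bounds $ym$ and $yM$, and set $\hat z(0):=z_0$. Fix $y\ge0$ and $h>0$. The points $z_-:=\hat z(y)-yM$ and $z_+:=\hat z(y)-ym$ satisfy $z_-\le z_0\le z_+$ and $g(z_-)=g(z_+)$. For the bounds $(y+h)m$ and $(y+h)M$, the function $\Delta$ therefore satisfies
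\begin{align*}
\Delta(\hat z(y)+mh)&=g(z_+)-g(z_--(M-m)h)\ge0,\\
\Delta(\hat z(y)+Mh)&=g(z_++(M-m)h)-g(z_-)<0.
\end{align*}
By \eqref{zhat},
\begin{equation}\label{slope2}
mh\le\hat z(y+h)-\hat z(y)\le Mh.
\end{equation}
For $z,y\in\R$, define
\[
\gamma(z,y):=\begin{cases}\varphi(z-ym)&\text{if }y\ge0\text{ and }z>\hat z(y),\\ \varphi(z-yM)&\text{otherwise.}\end{cases}
\]
By \eqref{newder} and Fubini's theorem, $k+\E\gamma(z,\theta)$ is a version of the derivative of $\E[\oP_{k,\theta m,\theta M}u]$. The function $\gamma$ has two properties.

First, $\gamma^-(z,\cdot)$ is nonincreasing. Indeed, it equals $\varphi^-(z-yM)$ for $y\le0$ and $\varphi^-(z-ym)1_{\{z>\hat z(y)\}}$ for $y\ge0$, and $\hat z$ is increasing.

Second, for all $z,y\in\R$ and $h>0$,
\begin{equation}\label{direction}
\gamma(z+Mh,y+h)\le\gamma(z,y).
\end{equation}
Equality holds when $y+h\le0$, so it suffices to consider $y\ge0$. If $z+Mh\le\hat z(y+h)$, then $z\le\hat z(y)$ by \eqref{slope2}, and both sides equal $\varphi(z-yM)$. Otherwise, the left side is $\varphi(z-ym+(M-m)h)<0$. The right side is then either nonnegative or equal to $\varphi(z-ym)$, and \eqref{direction} follows because $\varphi^-$ is nondecreasing.

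Now suppose that $\E\gamma(z,\theta)<0$. By \eqref{direction} and Lemma~\ref{lem:shift},
\[
\E\gamma(z+Mh,\theta)\le\E\gamma(z,\theta-h)\le\E\gamma(z,\theta)\qquad\text{for all }h>0.
\]
Thus the negative part of $\E\gamma(\cdot,\theta)$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:trans}(i)]
By \eqref{bellman}, \eqref{nested}, and Lemmas~\ref{lem:inv} and~\ref{lem:trans}, backward induction gives $u_{n+1}\in\U_{c(n)}$ for $0\le n\le T$. Lemma~\ref{lem:inv}(ii) yields the rule \eqref{rule2}. When $\theta_n=0$, there is no choice to make.

If $c(n)\le0$, an additional unit of debt costs at least $c(n)$ under any continuation, so $z_0=\infty$ and $z_n^*\equiv\infty$. If $c(n)>0$, then $z_0<\infty$, because $u_{n+1}(z)=o(z)$ as in the proof of Theorem~\ref{th:main}. In this case \eqref{slope} is \eqref{slope2}, as deflation multiplies $z_n^*$, $m_n$, and $M_n$ by the same factor.
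\end{proof}

For the converse, the two payment dates can no longer be brought close together. The next lemma deals with the shock between them.

\begin{lemma}\label{lem:converse}
Let $U$ have the distribution function $F_0$. Let $(V_\varepsilon)_{\varepsilon>0}$ be nonnegative and independent of $U$, with $V_\varepsilon/\varepsilon\to V$ in $L^1$ as $\varepsilon\downarrow0$ and $\E V>0$. If $\P(U+V_\varepsilon\le y)/F_0(y)$ is nondecreasing on $\{F_0>0\}$ for every $\varepsilon$, then $F_0$ is log-concave.
\end{lemma}

\begin{proof}
On $\{F_0>0\}$, the function
\[
R_\varepsilon(y):=\frac{\P(U\le y<U+V_\varepsilon)}{F_0(y)\,\E V_\varepsilon}
\]
is nonnegative and nonincreasing, and $\int R_\varepsilon F_0\,dy=1$. For bounded continuous $\phi$,
\[
\int\phi R_\varepsilon F_0\,dy=\frac1{\E V_\varepsilon}\,\E\int_U^{U+V_\varepsilon}\phi(y)\,dy\longrightarrow\E\phi(U).
\]
If $y'<y$ and $F_0(y')>0$, then $R_\varepsilon(y)\le1/((y-y')F_0(y'))$. By Helly's theorem, a subsequence converges, locally boundedly on the interior of $\{F_0>0\}$, to a nonincreasing function $R$. On this interior $dF_0=RF_0\,dy$, so $\log F_0$ is concave there. By right-continuity, it is concave on $\R$.
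\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:trans}(ii)]
Let $\xi:=\psi_{n+1}\theta_{n+1}$, and let $F$ and $G$ be the distribution functions of $\psi_n\theta_n$ and $\psi_n(\theta_n+\varepsilon\xi)$. If $\theta_n$ is constant, apply Lemma~\ref{lem:converse} with $U=\log\psi_n$ and $V_\varepsilon=\log(1+\varepsilon\xi/\theta_n)$. If $\psi_n$ is constant, apply it with $U=\theta_n$ and $V_\varepsilon=\varepsilon\xi$. In either case, using right-continuity, \eqref{viol} holds for some $\varepsilon>0$. By Remark~\ref{rem:c} with $(s,t,T)=(n-1,n,n+1)$, the rates can be chosen so that the function $Q$ in \eqref{Q} is negative on one interval and positive on a later one.

Take $m_n=1$ and $m_{n+1}=\varepsilon$. As $M_n\downarrow m_n$ and $M_{n+1}\downarrow m_{n+1}$, formula \eqref{parts} shows that the optimal cost converges to that of minimum payments. Hence
\[
g(z):=u_n(z)-c(n-1)z\longrightarrow\int_0^zQ(\zeta)\,d\zeta\qquad\text{for every }z\ge0.
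\]
The limit is not quasi-concave, so we can fix $M_n>m_n$ and $M_{n+1}>m_{n+1}$ for which $g$ is not quasi-concave. As $g$ is continuous, the sequence $(g(jd))_{j\ge0}$ is not unimodal for any sufficiently small $d>0$.

Choose $L$ with $\P(0<\theta_{n-1}\le L)>0$. Choose the bounds at date $n-1$ so close that $d:=y(M_{n-1}-m_{n-1})$ is sufficiently small for all $y\in(0,L]$. Earlier bounds are arbitrary. Suppose that \eqref{rule2} were optimal at date $n-1$ when $\theta_{n-1}=y$. Comparing the two extreme payments at the ratios $jd+yM_{n-1}$ would give $g(jd)\le g(jd+d)$ up to the threshold, and $g(jd)\ge g(jd+d)$ beyond it. The sequence would then be unimodal, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conc}

For a loan with compound interest and taxed forgiveness, income risk never overturns the advice to pay the maximum before the critical horizon. Whether small and large loans are separated by a single threshold afterwards depends on the shape of the risk. When log-income has independent increments, such a threshold exists for all terms exactly when the increments have log-concave distribution functions. In discrete time, the threshold also withstands independent transitory shocks whose levels satisfy the same condition.

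Lognormal models of income thus support a simple debt-to-income rule. Observed earnings changes, however, are negatively skewed and far from lognormal \cite{GKOS}, and the results above show that downside jumps or distinct career outcomes can invalidate the rule. Mean-reverting income, and simple interest with negative amortization under random income, are not settled here.

\end{document}
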